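# The Cycling Theorem for the Multivalued and Continuous Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Perceptron Cycling Theorem says that Rosenblatt's rule keeps its weights bounded on every finite training set, separable or not. We show that this fails for the continuous complex perceptron, and we find the law that replaces it. Every training set has an integer depth $r$, computable by linear programming. Under arbitrarily weak noise, the weights after $t$ steps have exact order
$$t^{(2^r-1)/(2^{r+1}-1)}.$$
Thus the only possible exponents are $0,\frac13,\frac37,\frac7{15},\dots$, and each of them also occurs without noise. The training set splits into a core, which cannot be learned, and $r$ layers, whose learning curves we determine. The weights of the $q$-state perceptron settle at order $q^r$. We also obtain the sharp bound for an arbitrary order of presentation, and we characterize the convex output sets and training sets for which boundedness survives all bounded disturbances.

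## 1 The Perceptron Cycling Theorem

Two theorems describe Rosenblatt's learning rule. The Convergence Theorem [Ros62] says that the rule stops when the training set can be represented. The Cycling Theorem [MP69, BL70] covers all other training sets. In the form proved by Block and Levin, it says that if $W_{k+1}=W_k+u_k$, where the $u_k$ come from a finite set and $\langle W_k,u_k\rangle\le0$, then $\|W_k\|\le\|W_0\|+C$.

Georgiou [Geo93] carried the first theorem to neurons with complex weights whose outputs are $q$-th roots of unity or arbitrary points of the unit circle. For these neurons see also [Noe88, Aiz11]. His results concern representable training sets. Here we ask what the same rules do on an arbitrary finite training set. For continuous outputs the set of corrections is infinite, so the Block–Levin theorem does not apply, and the usual norm estimate gives only $\|W_t\|=O(\sqrt t)$.

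Put
$$\theta_r=\frac{2^r-1}{2^{r+1}-1}.$$
Our main result is that the Continuous Perceptron has weights of order $t^{\theta_r}$ on a training set of depth $r$ (Theorem 2). Quantizing the output stops this growth at order $q^r$ (Theorem 1). The upper bounds hold whenever every pattern recurs at bounded intervals. The lower bounds require that the motion not die out. We verify this for every training set under weak noise, and for a class of training sets without noise (Theorem 3). Theorem 4 removes all assumptions on the order of presentation, and Theorem 5 treats general output sets.

Earlier boundedness results mainly concern finitely many corrections or polytopes. They include quantitative versions [AH05, Har26] and applications to error diffusion [AKM+05] and herding [GCMW10]. Herding is a Frank–Wolfe method, and its weights are bounded when its target lies in the relative interior of the feasible set [BLO12]. For Frank–Wolfe methods there are improved rates under curvature assumptions [WKP23, Pok26a], a qualitative improvement on compact sets when the minimizer is unique [Pok26b], and lower bounds on uniformly convex balls [HRP26]. We know of no earlier result that gives the exact exponent of each training set.

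Our layers come from the facial reduction of Borwein and Wolkowicz [BW81]. The depth is a singularity degree in the sense of Sturm [Stu00], and the loss of one square root per layer is his mechanism. A split of real data into a separable and a nonseparable part is used in [JT19].

## 2 The pattern and weight space

The training set consists of patterns $X_1,\dots,X_m\in\mathbb C^{n+1}$, each with $n$ inputs and a constant component for the threshold, and with targets on the unit circle. Following [Geo93], we multiply each pattern by the conjugate of its target. This leaves the corrections unchanged and makes every target $1$. By rescaling the weights we take the learning rate to be $1$.

Write $h_j(W)=W^TX_j$ and $\langle U,V\rangle=\operatorname{Re}(U^T\overline V)$, so that
$$\langle U,\varepsilon\overline X_j\rangle=\operatorname{Re}\big(\overline\varepsilon\,h_j(U)\big).$$
At step $k=0,1,\dots$ a pattern $j_k$ is presented. The neuron receives $z_k=h_{j_k}(W_k)+\xi_k$, where the disturbance satisfies $|\xi_k|\le\sigma$. The noiseless case is $\sigma=0$. With output $s_k$, the update is
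$$W_{k+1}=W_k+u_k,\qquad u_k=\varepsilon_k\overline X_{j_k},\qquad \varepsilon_k=1-s_k. \tag{1}$$

Let $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. We consider three rules, each with a *resolution* $\eta\in[0,1]$.

- The *exact rule* has $s=\operatorname{sgn}z$ and $\eta=0$.
- The *tolerance rule* has $s=1$ if $|1-\operatorname{sgn}z|<\eta$, and $s=\operatorname{sgn}z$ otherwise.
- The *$q$-state rule*, $q\ge6$, takes a $q$-th root of unity nearest to $z$, and $s=0$ if $z=0$. Here $\eta=2\sin(\pi/q)$.

All three satisfy
$$|s-\operatorname{sgn}z|\le\eta,\qquad \operatorname{Re}(\overline\varepsilon z)\le0,\qquad \operatorname{Re}\varepsilon\ge\tfrac12|\varepsilon|^2,\qquad |\varepsilon|^2\ge\eta|\varepsilon|. \tag{2}$$

A run is *fair* if it is divided into *rounds* of at most $\ell$ steps, each containing every pattern. The letters $C,c$ denote positive constants. They may depend on the training set, on $\ell,\sigma,W_0$, and on the number $\kappa$ below, but never on $t$ or $\eta$. The symbol $\asymp$ means equality up to constant factors in the limit considered.

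**Layers.** For a set $A$ of patterns, define the polyhedral cone
$$Z(A)=\{U: h_j(U)\in[0,\infty)\text{ for all }j\in A\}.$$
Start from $A_0=\{1,\dots,m\}$ and put
$$L_i=\{j\in A_{i-1}: h_j(U)>0\text{ for some }U\in Z(A_{i-1})\},\qquad A_i=A_{i-1}\setminus L_i.$$
The *depth* is the least $r\ge0$ for which $L_{r+1}$ is empty. The sets $L_1,\dots,L_r$ are the *layers*, and $K=A_r$ is the *core*. They can be found by linear programming. Exact representability means that $r=1$ and $K=\emptyset$.

Let $P$ be the orthogonal projection onto the complex span of $\{\overline X_j:j\in K\}$, and let $Q=I-P$. For $j\in K$ we have $h_j(W)=h_j(PW)$, and $h_j$ vanishes on $Z(K)$. Compactness and homogeneity therefore give
$$\sum_{j\in K}\big(|h_j(W)|-\operatorname{Re}h_j(W)\big)\ge c\|PW\|. \tag{3}$$
Each summand is at most $C\|PW\|\,|1-\operatorname{sgn}h_j(W)|$. Hence, if $K\neq\emptyset$,
$$\max_{j\in K}|1-\operatorname{sgn}h_j(W)|\ge c\quad\text{for every }W. \tag{4}$$
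When $PW=0$ this holds because $\operatorname{sgn}0=0$. Thus the core cannot be learned.

We write
$$R_t=1+\|W_t\|,\qquad E_i(t)=\sum_{k<t,\ j_k\in L_i}|\varepsilon_k|,\qquad E(t)=\sum_{i=1}^rE_i(t).$$

**Agitation.** Let $r\ge1$ and $\kappa>0$. A round is *$\kappa$-agitated* if its steps satisfy
$$\sum_{j_k\notin K}|\varepsilon_k|+\sum_{j_k\in L_r}|\operatorname{Im}z_k|\ge\kappa. \tag{5}$$
A run is $\kappa$-agitated if, for all large $t$, at least $\kappa t$ such rounds are completed by time $t$. Section 5 shows that arbitrarily weak noise has this effect.

## 3 The Multivalued Perceptron

The $q$-state rule and the tolerance rule can be treated together.

**Theorem 1** *Let $\eta>0$ be sufficiently small. In every fair run,*
$$\|W_t\|\le C\eta^{-r}\quad\text{for all }t,$$
*and the patterns outside the core cause at most $C\eta^{-2r-1}$ corrections in all. If the run is $\kappa$-agitated, and $\eta$ is sufficiently small in terms of $\kappa$, then*
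$$\liminf_{t\to\infty}\|W_t\|\ge c\eta^{-r}.$$
*When the core is empty, the upper bounds hold for every $\eta\in(0,1]$.*

The proof rests on four lemmas, all of which also hold for $\eta=0$. The first will be used again in Section 7, so in it $P$ is any orthogonal projection and $Q=I-P$.

**Lemma 1** *Consider a round of at most $\ell$ steps $u_k$ of bounded length, and let $D$ bound their total length. Let $p$ be the value of $\|PW\|$ at the start. Suppose that, for some numbers $d_k\ge0$,*
$$\sum_k\langle W_k,u_k\rangle\le C-cp, \tag{6}$$
$$\langle QW_k,u_k\rangle\le C(1+\|PW_k\|)d_k,\qquad \|Qu_k\|\le Cd_k. \tag{7}$$
*Then there is a constant $B$ such that the round lowers $\|W\|^2$ by at least $1$ whenever $p\ge B$. Moreover, the function*
$$\Phi(W)=\max\{\|QW\|^2,\ \|W\|^2-(B+D)^2\}$$
*increases by at most $C\sum_kd_k$, and it decreases by at least $1$ if $p>B+2D$.*

**Proof:** By (6), the increase of $\|W\|^2$ is at most $C-2cp$. This determines $B$. By (7), the increase of $\|QW\|^2$ is at most $C(1+p)\sum d_k$.

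The first entry of the maximum is the larger one when $\|PW\|\le B+D$, and the second is the larger one otherwise. If $p<B$, then $\Phi$ equals the first entry at both ends of the round. If $B\le p\le B+2D$, the first entry increases by at most $C\sum d_k$ and the second decreases. If $p>B+2D$, then $\Phi$ equals the second entry at both ends. The claim follows in each case. ∎

Call a round *remote* if $p>B+2D$. Let $N_t$ be the number of remote rounds completed by time $t$. The next lemma shows that only errors outside the core can sustain growth.

**Lemma 2** *If $\eta$ is sufficiently small, or if the core is empty, every fair run satisfies*
$$R_t^2+N_t\le C+CE(t). \tag{8}$$

**Proof:** Put $d_k=0$ at core steps and $d_k=|\varepsilon_k|$ at the other steps. By (2), $\langle W_k,u_k\rangle\le\sigma|\varepsilon_k|$ at every step. This gives (7) outside the core. At core steps $Qu_k=0$, so (7) holds there too.

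Let $W$ be the weight at the start of a round. Throughout the round, $z_k=h_{j_k}(W)+O(1)$. When $j\in K$ is presented, the first inequality in (2) gives
$$\langle W_k,u_k\rangle\le \operatorname{Re}z_k-|z_k|+\eta|z_k|+C\le\operatorname{Re}h_j(W)-|h_j(W)|+C\eta p+C.$$
Use this for one presentation of each core pattern, and use the bound $2\sigma$ for all other steps. Then (3) gives (6) for small $\eta$. If the core is empty, then $p=0$ and (6) holds for every $\eta$.

Now sum Lemma 1 over the completed rounds and use $\Phi(W)\ge\|W\|^2-C$. The last, incomplete round moves $W$ by at most $D$. ∎

**Lemma 3** *For $1\le i\le r$,*
$$\sum_{k<t,\ j_k\in L_i}|\varepsilon_k|^2\le C\big(R_t+E_1(t)+\dots+E_{i-1}(t)\big). \tag{9}$$

**Proof:** Add one witness $U$ for each member of $L_i$, and rescale. The resulting vector $U_i$ has $h_j(U_i)\in[1,\infty)$ on $L_i$ and $h_j(U_i)=0$ on $A_i$. In
$$\langle U_i,W_t-W_0\rangle=\sum_{k<t}\operatorname{Re}\big(\overline\varepsilon_k\,h_{j_k}(U_i)\big),$$
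the left side is at most $CR_t$. A term from $L_i$ is at least $|\varepsilon_k|^2/2$ by (2). A term from an earlier layer is at least $-C|\varepsilon_k|$. All other terms vanish. ∎

For the lower bounds we use Hoffman's theorem [Hof52]: for a fixed finite system of homogeneous real linear equations and weak inequalities, the distance from any point to the solution cone is at most a constant times the largest violation at that point.

**Lemma 4** *There is a constant $\delta_0>0$ with the following property. Suppose that a $\kappa$-agitated round starts at $W$ and is not remote. Suppose also that, for each $i$, all its steps in $L_i$ satisfy $|\varepsilon_k|+\eta\le\delta_i\le\delta_0$. Then*
$$\delta_1\delta_2\cdots\delta_r\,\|W\|\ge c. \tag{10}$$

**Proof:** At a step in $L_i$,
$$\operatorname{dist}\big(z_k,[0,\infty)\big)\le|z_k|\,|1-\operatorname{sgn}z_k|\le\delta_i|z_k|. \tag{11}$$
Every pattern occurs in the round, and $z_k=h_{j_k}(W)+O(1)$. Hence
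$$\operatorname{dist}\big(h_j(W),[0,\infty)\big)\le C+\delta_i|h_j(W)|\qquad(j\in L_i).$$
For $j\in K$ we have $|h_j(W)|\le C$, because the round is not remote.

Put $M_i=1+\max_{j\in A_i}|h_j(W)|$ for $0\le i<r$. For $i\ge1$, the forms $h_j$ with $j\in A_i$ vanish on $Z(A_{i-1})$. By Hoffman's theorem,
$$M_i\le 1+C\operatorname{dist}\big(W,Z(A_{i-1})\big)\le C(1+\delta_iM_{i-1}+\delta_0M_i).$$
For small $\delta_0$ the last term is absorbed on the left. Induction then gives
$$M_{r-1}\le C(1+\delta_1\cdots\delta_{r-1}\|W\|).$$
Finally, (5) and (11) give
$$\kappa\le\ell\delta_0+C\delta_rM_{r-1}\le C\delta_0+C\delta_1\cdots\delta_r\|W\|.$$
Choose $\delta_0$ so that the first term on the right is at most $\kappa/2$. ∎

**Proof of Theorem 1:** By (2), the left side of (9) is at least $\eta E_i(t)$. Induction on $i$ gives $E(t)\le C\eta^{-r}R_t$. Substituting in (8), we obtain
$$R_t\le C\eta^{-r},\qquad E(t)+N_t\le C\eta^{-2r}.$$
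A nonzero error has modulus at least $\eta$, so at most $C\eta^{-2r-1}$ corrections occur outside the core.

Consequently, from some time on there are no such corrections and no remote rounds. Thereafter $QW_t$ is constant and $\|PW_t\|\le C$. If the run is agitated, apply Lemma 4 to a later agitated round with all $\delta_i=\eta$. It gives $\|QW_t\|\ge c\eta^{-r}-C$, which proves the lower bound for small $\eta$. ∎

**Corollary 1** *The following are equivalent:*

1. *The core is empty.*
2. *For every $\eta\in(0,1]$, every fair noiseless run of the tolerance rule makes finitely many corrections.*
3. *For every $\eta>0$, some weight vector gives all targets to within $\eta$.*

**Proof:** Theorem 1 shows that 1 implies 2. The final weight vector shows that 2 implies 3. By (4), 3 implies 1. ∎

Thus the rule learns every function that the neuron can approximate, including those that it cannot represent exactly.

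## 4 The Continuous Perceptron

We now take $\eta=0$.

**Theorem 2** *In every fair run of the exact rule on a training set of depth $r$,*
$$\|W_t\|\le Ct^{\theta_r}\qquad(t\ge1).$$
*If $r\ge1$ and the run is agitated, then*
$$\|W_t\|\asymp t^{\theta_r},\qquad \frac{E_i(t)}{t}\asymp t^{-2^{r-i}/(2^{r+1}-1)}\quad(1\le i\le r). \tag{12}$$

**Proof:** If $r=0$, then $E(t)=0$ and Lemma 2 gives boundedness. Let $r\ge1$ and $\theta=\theta_r$. By the Cauchy–Schwarz inequality, the left side of (9) is at least $E_i(t)^2/t$. Since $R_t\le Ct$, induction on $i$ gives
$$\frac{E_i(t)}t\le C\left(\frac{R_t}t\right)^{2^{-i}}. \tag{13}$$
Lemma 2 now yields $R_t^2\le Ct\,(R_t/t)^{2^{-r}}$. Solving for $R_t$ gives $R_t\le Ct^\theta$.

Suppose that the run is $\kappa$-agitated. By the upper bound, (13) and (8), both $E(t)$ and $N_t$ are $o(t)$. Put
$$\delta_i=\frac{2rE_i(t)}{\kappa t}.$$
These numbers tend to zero. At most $\kappa t/(2r)$ of the completed rounds contain a step in $L_i$ with $|\varepsilon_k|>\delta_i$. Hence, for large $t$, at least $\kappa t/2-N_t>0$ rounds satisfy the hypotheses of Lemma 4. Their initial weights have norm at most $Ct^\theta$, so
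$$\prod_{i=1}^r\frac{E_i(t)}t\ge ct^{-\theta}. \tag{14}$$

On the other hand, (13) bounds the $i$-th factor by $Ct^{-(1-\theta)2^{-i}}$. Since $(1-\theta)(1-2^{-r})=\theta$, the product of these upper bounds is $Ct^{-\theta}$. By (14), each of them is therefore attained up to a constant factor. As $1-\theta=2^r/(2^{r+1}-1)$, this is the second assertion of (12). Inserting it in (13) with $i=1$ gives $R_t\ge ct^\theta$. ∎

## 5 Agitated runs

We first describe a training set $\mathcal T_n$ of depth $n$. Write the net input as $w_0+\sum_{l=1}^nw_lx_l$, let $e_l$ be the coordinate vectors of $\mathbb C^n$, and put $\zeta=e^{2\pi\mathrm i/3}$. The inputs and targets are
$$
\begin{array}{ll}
\text{level }0:&0\mapsto1,\quad 0\mapsto\zeta;\\
\text{level }1:&e_1\mapsto1,\quad -e_1\mapsto-1,\quad \mathrm ie_1\mapsto\mathrm i;\\
\text{level }l=2,\dots,n:&e_l+\mathrm ie_{l-1}\mapsto1,\quad e_l-\mathrm ie_{l-1}\mapsto1.
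\end{array}
$$
In the cone $Z$, level $0$ forces $w_0=0$, and level $1$ then requires $w_1\ge0$. Given $w_{l-1}\ge0$, level $l$ forces $w_{l-1}=0$ and $w_l\ge0$. Thus the layers $L_1,\dots,L_n$ are the levels $n,\dots,1$, and the core is level $0$.

**Theorem 3** *Let $r\ge1$, and let $\eta\ge0$ be sufficiently small. In each of the following cases, for every initial weight, the run is almost surely $\kappa$-agitated, with $\kappa>0$ independent of $\eta$.*

1. *The training set is arbitrary, the order is any fixed fair order, and the $\xi_k$ are independent and uniform on the disc $|\xi|\le\sigma$, for any $\sigma>0$.*
2. *There is no noise, and the rounds are independent uniform permutations of the patterns. The core is nonempty, and for each $b\in K$ the numbers $\overline X_b^{\,T}X_j$, $j\in L_r$, span $\mathbb C$ over $\mathbb R$.*
3. *There is no noise, and $\mathcal T_n$ is presented cyclically in the order listed.*

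**Proof:** If each event in an adapted sequence has conditional probability at least $\rho$ given the past, then the events have lower frequency at least $\rho$ almost surely. This follows from the strong law for bounded martingale differences.

*Case 1.* At the first step in $L_r$ of each round, the event $|\operatorname{Im}z_k|\ge\sigma/2$ has conditional probability at least $\Pr(\operatorname{Im}\xi_k\ge\sigma/2)>0$.

*Case 2.* By (4) and (2), at every weight vector some core pattern has error at least $c$. Group the rounds in pairs. With conditional probability at least $(m!)^{-2}$, the first round ends with the patterns of $L_r$, and the second begins with such a core pattern $b$, followed by the patterns of $L_r$.

Suppose that this happens and neither round is $\kappa$-agitated. Then $|\operatorname{Im}h_j|\le C\kappa$ for all $j\in L_r$, both just before and just after the core step. That step changes $h_j$ by $\varepsilon\overline X_b^{\,T}X_j$. The spanning hypothesis forces $|\varepsilon|\le C\kappa$, with $C$ independent of $\kappa$. For small $\kappa$ this is a contradiction.

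*Case 3.* We show that, for small $\kappa$ and $\eta$, one of any two consecutive rounds is agitated. Suppose that neither is. The rotated net inputs of level $1$ are $w_1+w_0$, $w_1-w_0$ and $w_1-\mathrm iw_0$. Their imaginary parts determine $w_0$. Hence, in both rounds, $w_0=O(\kappa)$ from the end of the two core steps to the end of the round.

Consider the core steps of the second round, with their original targets $1$ and $\zeta$. Let $w=O(\kappa)$ be the threshold before them, and let $s,s'$ be their outputs. The threshold between them is $w'=w+1-s$. The threshold after them is again $O(\kappa)$, so
$$s+s'=1+\zeta+O(\kappa). \tag{15}$$
If $s=0$, then $w'=1$ and $s'=1+O(\eta)$. If $s'=0$, then $w'=0$ and $s=1+O(\kappa)$. Both contradict (15). So $|s|=|s'|=1$, and (15) puts $(s,s')$ close to $(1,\zeta)$ or to $(\zeta,1)$.

In the first case $\operatorname{Re}w>0$. Then $\operatorname{Re}w'>0$, so $s'$ is not close to $\zeta$. In the second case $w'$ is close to $1-\zeta$, whose phase is $-\pi/6$, so $s'$ is not close to $1$. Both cases are impossible. ∎

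**Corollary 2** *Under the noise of Case 1, on every finite training set, the exact rule has bounded weights if $r=0$ and almost surely satisfies (12) if $r\ge1$. Without noise, cyclic presentation of $\mathcal T_n$ gives $\|W_t\|\asymp t^{\theta_n}$ from every initial weight.*

For an instance of Case 2, take the exclusive-or patterns $(x_1,x_2,0)\mapsto x_1x_2$ with $x_1,x_2=\pm1$, and add $(0,0,1)\mapsto1$ and $(0,0,\mathrm i)\mapsto\mathrm i$. The four rotated exclusive-or patterns sum to zero and form the core. The other two form one layer. The inner products between core and layer are $\pm1$ and $\mp\mathrm i$. With random reshuffling, the weights on these six patterns therefore grow like $t^{1/3}$.

## 6 Arbitrary order of presentation

The Block–Levin theorem needs no fairness, and its constant does not depend on $W_0$. The following is its counterpart for continuous outputs. In this section constants depend only on the training set.

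**Theorem 4** *For the noiseless exact and tolerance rules, with any initial weight and any order of presentation,*
$$\|W_t\|^2\le\|W_0\|^2+C\min\{t^{2\theta_n},\ \eta^{-2n}\}\qquad(t\ge1).$$
*Neither exponent can be lowered, for any $n\ge1$.*

We use induction on the dimension, and for this we must allow outside interference. A *path* for a set $A$ of patterns is a finite sequence of points in the complex span of $\{\overline X_j:j\in A\}$. Each move is either a presentation of a pattern of $A$ or a *push* by an arbitrary vector of length at most $b=2\max_{1\le j\le m}\|X_j\|$.

Let $T$ be the number of presentations and $\Pi$ the total length of the pushes. The *gain* $G$ is the total change of $\|W\|^2$ due to presentations. By (1), one presentation contributes
$$|\varepsilon|^2\big(\|X_j\|^2-|h_j(W)|\big). \tag{16}$$
If $M$ is the largest norm on the path, then
$$\big|\,\|W_{\rm end}\|^2-\|W_{\rm start}\|^2-G\,\big|\le2M\Pi. \tag{17}$$

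Fix $g\in[0,1]$ with $g+\eta>0$. With the convention $1/0=\infty$, define the nondecreasing sequence
$$\beta_1=1,\qquad \beta_{d+1}=\min\{\beta_d^2/g,\ \beta_d/\eta\}.$$

**Lemma 5** *If the span has complex dimension at most $d$, every path satisfies*
$$G\le C(\beta_d^2+\beta_d\Pi+gT),$$
*where $C$ does not depend on $g$ or $\eta$.*

**Proof:** We use induction on $d$. Put $\beta=\beta_{d-1}$, with $\beta=1$ if $d=1$. A set of dimension zero is empty and has no gain. Let $\Lambda$ be a large constant and let $H=\Lambda^{m+3}\beta_d$. Until the last line of the proof, the constants $C$ do not depend on $\Lambda$.

We cut the path into pieces. At a point with $\|W\|<H/2$, the next piece is a single move. At a point with $\|W\|\ge H/2$, the next piece is a *window*, defined as follows.

Choose $\tau\in\{\Lambda\beta_d,\dots,\Lambda^{m+1}\beta_d\}$ so that none of the numbers $|h_j(W)|$, $j\in A$, lies in $(\tau,\Lambda\tau]$. Call $j$ *near* if $|h_j(W)|\le\tau$, and *far* otherwise. Let $P'$ project onto the span belonging to the near patterns. Then $\|P'W\|\le C\tau<H/2$ for large $\Lambda$, so this span has dimension less than $d$.

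The projected sequence is a path for the near patterns, in which the far presentations act as pushes. Count $T$ and $\Pi$ from the start of the window, and put $\Pi'=\Pi+\sum_{\rm far}\|u_k\|$. End the window as soon as $\beta\Pi'+gT\ge\beta^2$. Only the last window can be incomplete.

Throughout a window, $\beta\Pi'+gT\le C\beta^2$. By induction, the near gain on every initial part of the window is at most $C\beta^2$. By (17), the largest projected norm $M'$ satisfies $M'^2\le C\tau^2+C\beta M'$, so $M'\le C\tau$. The complementary component moves by at most $\Pi'\le C\beta$. Hence
$$\text{the window has diameter at most }C\tau. \tag{18}$$
Far patterns therefore keep $|h_j|\ge(\Lambda-C)\tau$. By (16), for large $\Lambda$, each far presentation has gain at most $-\Lambda\beta_d|\varepsilon|^2$.

If $d=1$, there are no near patterns and the window has $G\le0$. If $d>1$, the near gain in a complete window is at most $C(\beta\Pi'+gT)$, by induction and the stopping rule. Thus
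$$G\le C(\beta\Pi+gT)+\sum_{\rm far}\big(C\beta|\varepsilon_k|-\Lambda\beta_d|\varepsilon_k|^2\big).$$
For large $\Lambda$, every term of the sum is at most $g$. If $\beta_d=\beta^2/g$, this follows by maximizing the quadratic. If $\beta_d=\beta/\eta$, the term is nonpositive by (2). So every complete window satisfies
$$G\le C(\beta\Pi+gT). \tag{19}$$
An incomplete window satisfies the same bound with an extra $C\beta^2$.

Put $\phi(W)=\min\{\|W\|,H\}^2$. We claim that every piece other than an incomplete window satisfies
$$G\le\phi(W_{\rm end})-\phi(W_{\rm start})+C(H\Pi+gT).$$
If a window ends with norm at least $H$, then $\phi$ has not decreased and (19) suffices. If it ends with norm below $H$, then by (18) all its norms are at most $2H$, and (17) suffices. A single move stays below $H$, and (17) again suffices.

Summing over the pieces gives $G\le C(H^2+H\Pi+gT)$ for the whole path. Since $H$ is a constant multiple of $\beta_d$, the lemma follows. ∎

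**Proof of Theorem 4:** The component of $W$ orthogonal to the span of all the $\overline X_j$ never changes. Apply Lemma 5 to the other component, with $d=n+1$ and $\Pi=0$.

If $\eta>0$, the choice $g=0$ gives $\beta_{n+1}=\eta^{-n}$. For any $\eta$, the choice $g=t^{-1/(2^{n+1}-1)}$ gives
$$\beta_{n+1}\le g^{-(2^n-1)}=t^{\theta_n},\qquad gt=t^{2\theta_n}.$$
This proves both bounds. By Theorems 1–3, the set $\mathcal T_n$ attains both exponents. ∎

## 7 Other output sets

Let $\Gamma_1,\dots,\Gamma_m$ be compact convex sets containing $0$ in a Euclidean space. Consider the rule
$$W_{k+1}=W_k+u_k,\qquad u_k\in\operatorname*{arg\,min}_{u\in\Gamma_{j_k}}\langle W_k+\xi_k,u\rangle, \tag{20}$$
where the disturbances $\xi_k$ are now bounded vectors.

This covers every neuron whose output maximizes the inner product with its net input over a compact convex set $Y$. If pattern $j$ has net input $H_jW$ and target $y_j\in Y$, then $\Gamma_j=H_j^T(y_j-Y)$. A segment gives Rosenblatt's perceptron, a simplex gives the multiclass perceptron, and a disc gives the Continuous Perceptron.

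Let $\mathcal C$ consist of the finite nonnegative combinations of points of the $\Gamma_j$, with no closure taken. Put $S=\mathcal C\cap(-\mathcal C)$ and $F_j=\Gamma_j\cap S$. From now on, $P$ projects onto the subspace $S$ and $Q=I-P$. Define
$$\omega(\delta)=\max\Big\{\sum_i\lambda_i\operatorname{dist}(v_i,F_{j_i}):\ \Big\|\sum_i\lambda_iv_i\Big\|\le\delta\Big\},$$
where the maximum is over finite convex combinations of points $v_i\in\Gamma_{j_i}$.

If a positive combination of points of $\mathcal C$ lies in $S$, then each of those points lies in $S$. It follows that the $F_j$ generate $S$ as a cone, and that $\omega(0)=0$. The pairs $\big(\sum\lambda_iv_i,\sum\lambda_i\operatorname{dist}(v_i,F_{j_i})\big)$ form the convex hull of a compact set. Hence the maximum is attained, and $\omega(\delta)\to0$ as $\delta\to0$.

**Theorem 5** *Every fair run of (20) satisfies*
$$\|W_t\|^2\le C+Ct\,\omega\big(\|W_t-W_0\|/t\big). \tag{21}$$
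*All fair runs with bounded disturbances are bounded if and only if $\omega(\delta)=O(\delta)$. If $\omega(\delta)\asymp\delta^a$ as $\delta\to0$, where $0<a<1$, put $\theta=(1-a)/(2-a)$. Then every fair run has $\|W_t\|=O(t^\theta)$, and some fair run has $\|W_t\|\asymp t^\theta$.*

**Proof:** Put $d_k=\operatorname{dist}(u_k,F_{j_k})$. Clearly $\|Qu_k\|\le d_k$. Comparing $u_k$ with its nearest point in $F_{j_k}$ gives
$$\langle QW_k,u_k\rangle\le(\|PW_k\|+\|\xi_k\|)d_k.$$
So (7) holds. Comparing $u_k$ with all points of $F_{j_k}$ gives
$$\langle W_k,u_k\rangle\le C+\min_{f\in F_{j_k}}\langle PW_k,f\rangle.$$
Each such minimum is nonpositive. Since the $F_j$ generate $S$, compactness gives $\sum_j\min_{f\in F_j}\langle v,f\rangle\le-c\|v\|$ for $v\in S$. As $W$ moves a bounded distance during a round, (6) follows.

By the definition of $\omega$,
$$\sum_{k<t}d_k\le t\,\omega\big(\|W_t-W_0\|/t\big). \tag{22}$$
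Lemma 1 now proves (21). Solving (21) gives boundedness when $\omega(\delta)=O(\delta)$, and gives $\|W_t\|=O(t^\theta)$ when $\omega(\delta)=O(\delta^a)$.

For the converse statements, define the continuous nonnegative function
$$\gamma(V)=\max_j\max_{u\in\Gamma_j}\big(\operatorname{dist}(u,F_j)-\langle V,u\rangle\big).$$
Averaging over a convex combination shows that
$$\omega(\delta)\le\gamma(V)+\delta\|V\|\qquad\text{for all }V\text{ and }\delta. \tag{23}$$

We construct a run from *sweeps*, each of which presents every pattern once without disturbance. Let $B$ and $\Phi$ be given by Lemma 1 for these sweeps. If $\|PW\|<B$ when a sweep is due, we first insert one *probe* step.

To define the probe, put $V=QW$ and choose $j,u^*$ attaining $\gamma(V)$. Let $f^*$ be the point of $F_j$ nearest to $u^*$. Let $\nu$ be the unit vector along $u^*-f^*$, or $0$ if $u^*=f^*$. Then $\langle\nu,u-f^*\rangle\le\operatorname{dist}(u,F_j)$ for every $u$, with equality at $u^*$.

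Present $j$ with the disturbance $\xi=-PW-\nu$, whose norm is at most $B+1$. The chosen $u_k$ maximizes $\langle\nu,u-f^*\rangle-\langle V,u\rangle$ over $\Gamma_j$. Therefore
$$d_k-\langle V,u_k\rangle\ge\gamma(V).$$
At both ends of the probe, $\Phi=\|QW\|^2$. Hence the probe increases $\Phi$ by at most $Cd_k-2\gamma(V)$. Adding the bounds for probes and sweeps, and using $\Phi\ge0$, we find that the sum of $\gamma(V)$ over the probes in completed rounds is at most $C+C\sum_{k<t}d_k$.

A sweep without a probe lowers $\|W\|^2$ by at least $1$. A probe together with its sweep raises it by at most $C$. So there are at least $ct$ probes by any large time $t$. By (22), one of them has a vector $V_t$ with
$$\gamma(V_t)\le C/t+C\,\omega\big(\|W_t-W_0\|/t\big). \tag{24}$$

If this run is bounded, the right side of (24) tends to zero. A limit point $V$ of the $V_t$ then has $\gamma(V)=0$, and (23) gives $\omega(\delta)=O(\delta)$.

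If $\omega(\delta)\asymp\delta^a$, then $\|V_t\|\le Ct^\theta$. Apply (23) with $\delta=\lambda t^{\theta-1}$ for a small constant $\lambda$. Since $a(\theta-1)=2\theta-1$ and $a<1$, we get $\gamma(V_t)\ge ct^{2\theta-1}$. As $\theta>0$, the term $C/t$ in (24) is negligible, and (24) forces $\|W_t\|\ge ct^\theta$. ∎

The exponent $\theta_r$ corresponds to $a=2^{-r}$. For a general output set the lower bound uses a chosen disturbance, whereas for the disc Theorem 3 shows that weak random noise is enough.

## 8 Discussion and Conclusion

On any finite training set, the error-correction rule separates the core from the layers without being told which is which. The mean error on the layers tends to zero, while the core keeps the weights in motion. The Continuous Perceptron can make the resulting phase errors small only by enlarging its net inputs, and each layer must outgrow the next. This is the source of the exponents $\theta_r$. A resolution $\eta$ stops the process at a ratio of order $1/\eta$ per layer. The tolerance parameter of [Geo93] therefore has a second role: it keeps the weights bounded on training sets that cannot be represented.

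Some hypothesis such as agitation is necessary for the lower bounds. With real patterns, real initial weights and no noise, the run stays real and the Block–Levin theorem applies. We have not classified all noiseless runs in a fixed order, nor estimated how the constants depend on the training set.
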